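\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dr}{\mathfrak{d}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\OO}{\mathtt{O}}

\title[Distance to product form in multi-scale networks]{How far multi-scale L\'evy-driven queueing networks stay from product form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
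D\k{e}bicki, Kriukov and Mandjes showed that, in a tree network with spectrally positive L\'evy input, classes of queues with service rates of different orders become independent in light and heavy traffic, in the sense of weak convergence. We show that this cannot in general be strengthened to total variation, and we compute the defect. Under their assumptions and a general-position condition on the rates, the total variation distance from the stationary workload to the laws with independent classes converges to an explicit polynomial in the limiting rate ratios. In light traffic the limit does not depend on the input. In heavy traffic it depends on the input only through whether its marginals are singular. For non-singular input it vanishes exactly when every downstream class of three or more nodes is fed through a single upstream node. We also give a five-node Brownian network that decouples weakly while the distance tends to one.

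\medskip\noindent
{\sc Keywords.} L\'evy processes $\circ$ Queueing networks $\circ$ Product form $\circ$ Total variation $\circ$ Concave majorant
\end{abstract}

\maketitle

\section{Introduction}

A buffer that receives a centered L\'evy process $J(\cdot)$ and is drained at rate $c>0$ has a stationary workload distributed as
\[
M(c):=\sup_{t\geqslant 0}\bigl(J(t)-ct\bigr).
\]
The random convex function $M(\cdot)$ also describes networks. In a tandem with rates $c_1>\ldots>c_n$, the stationary workloads are jointly distributed as $M(c_1)$ and the successive differences $M(c_i)-M(c_{i-1})$. In a \emph{tree network}, where outputs may be split but never merged, each workload is a multiple of the difference between the values of $M(\cdot)$ that belong to a node and to its parent. For spectrally positive input, the joint Laplace--Stieltjes transform can be obtained from the quasi-product formula of D\k{e}bicki, Dieker and Rolski \cite{DDR}; see also \cite{DM}.

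Exact product forms are not to be expected in such fluid networks \cite{KK,Kella}. Independence can, however, appear in a limit in which the nodes operate on different scales. This was shown for generalized Jackson networks by Dai, Glynn and Xu \cite{DGX}, for reflected Brownian motions in \cite{GCDG}, and for Gaussian-fed trees in \cite{KDM}. For L\'evy-driven trees it is due to D\k{e}bicki, Kriukov and Mandjes \cite{DKM}. They group the nodes into classes of comparable service rates, and prove that the rescaled stationary workload converges weakly to a law under which the classes are independent.

\medskip
\noindent{\it Scope \& contribution ---}
Weak convergence does not tell us whether the classes can be treated as independent for \emph{all} events. The workloads of a fast class are negligible on the scale of a slow class, so the limit does not show what the slow workloads reveal about the fast ones. They can reveal a great deal. In the six-node network of \cite[Example 2.2]{DKM}, whose classes are $\{1,2,3\}$ and $\{4,5,6\}$, we find that
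\begin{equation}\label{half}
\PP\bigl(Q_2=Q_5-Q_4-2Q_6\bigr)=\tfrac12 .
\end{equation}
This holds for every value $u>2$ of the scaling parameter and for every input allowed in the light-traffic theorem of \cite{DKM}. Half of the time, a fast workload can be read off exactly from three slow ones.

We determine how much dependence survives in a general tree. We keep the assumptions of \cite{DKM} and add a general-position condition on the rates, which is void for tandems. Our main results give the limit of the total variation distance between the stationary law and the set of laws with independent classes.
\begin{itemize}
\item[$\circ$] In light traffic (Theorem \ref{light}) the limit is the probability of an explicit event for independent coin tosses. It is determined by the tree and the rate ratios, and does not depend on the input, not even on its stable index.
\item[$\circ$] In heavy traffic (Theorem \ref{heavy}) the limit is the same, unless all marginals of the input are singular. In that case a second formula applies. For instance, there is a three-node tandem that decouples in total variation with exponential job sizes but not with constant job sizes.
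\end{itemize}
The lower bounds apply to every product-form approximation, and the matching upper bounds are attained by the product of the class marginals. We thus obtain a criterion for when the decoupling of \cite{DKM} can be upgraded to total variation (Corollary \ref{crit}).

Instead of transforms we use the Poisson process of faces of the concave majorant of $J(\cdot)$. This tool is due to Groeneboom \cite{Gro} for Brownian motion. The general form used here is that of Pitman and Uribe Bravo \cite{PUB} and Gonz\'alez C\'azares and Mijatovi\'c \cite{GM}, and the splitting times of \cite{DDR} express the same independence. The division into singular and non-singular inputs is the one in Prokhorov's local limit theorem \cite[\S4.4]{IL}, which is an ingredient of our upper bound.

\medskip
\noindent{\it Outline ---}
Section \ref{sec:model} fixes the model and notation, and Section \ref{sec:main} states the results. Section \ref{sec:ex} applies them to specific inputs and networks. The proofs are in Section \ref{sec:proof}, apart from three lemmas that are proved in Appendix \ref{app}.

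\section{Model, assumptions and notation}\label{sec:model}

\subsection{Model and assumptions}
The network consists of an input $J(\cdot)$ at node $1$, a routing matrix $P=(p_{ij})_{i,j=1}^n$, and output rates $r_i=r_i(u)$. Limits are taken as $u\to\infty$ unless stated otherwise. Following \cite{DKM}, we assume:
\begin{itemize}
\item[\bf P:] $J(\cdot)$ is a non-zero spectrally positive L\'evy process with $\EE J(1)=0$.
\item[\bf N1:] $P$ is non-negative and strictly upper triangular, and each node $i\geqslant2$ has exactly one parent $i'$ with $p_{i'i}>0$.
\end{itemize}
Put $\hat p_1:=1$ and $\hat p_i:=p_{i'i}\,\hat p_{i'}$, and call $c_i:=r_i/\hat p_i$ the normalized rates.
\begin{itemize}
\item[\bf N2:] $c_1>c_2>\ldots>c_n>0$.
\item[\bf R:] The limits $\rho_i:=\lim c_i/c_{i-1}\in[0,1]$ exist for $i=2,\ldots,n$.
\end{itemize}
Our form of {\bf R} is implied by the one in \cite{DKM}. We set $c_0:=\infty$ and $\rho_1:=0$. With $M_i:=M(c_i)$, the stationary workload $\vk Q$ is given in law by \cite[Eqn.\ (1)]{DKM}
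\begin{equation}\label{Qrep}
Q_1=M_1,\qquad Q_i=\hat p_i\,(M_i-M_{i'}),\quad i\geqslant 2 .
\end{equation}

In \emph{light traffic} all rates tend to $\infty$, and in \emph{heavy traffic} they all tend to $0$. The corresponding assumptions on $\varphi(s):=\log\EE e^{-sJ(1)}\geqslant0$ are that, for some $\mathfrak C>0$ and $\alpha\in(1,2]$,
\begin{itemize}
\item[\bf L:] $\varphi(s)\sim\mathfrak Cs^\alpha$ as $s\to\infty$;
\item[\bf H:] $\varphi(s)\sim\mathfrak Cs^\alpha$ as $s\downarrow0$.
\end{itemize}
We write $\beta:=1/(\alpha-1)$ and $\dr:=\lim_{s\to\infty}\varphi(s)/s\in(0,\infty]$. Under {\bf L} we have $\dr=\infty$. The input is called \emph{singular} if the law of $J(t)$ is singular with respect to Lebesgue measure for every $t>0$, and \emph{non-singular} otherwise.

\subsection{Notation}
Let $1=q_1<\ldots<q_m$ be the indices with $\rho_i=0$, and let $q_{m+1}:=n+1$. The \emph{classes} of \cite{DKM} are the sets $\I_k:=\{q_k,\ldots,q_{k+1}-1\}$. Those with $k\geqslant2$ are called \emph{downstream}. A \emph{product law} is a law on $\R^n$ under which the blocks of coordinates $\I_1,\ldots,\I_m$ are independent. With $\dtv(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$, we study
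\[
\Delta(u):=\dtv\Bigl(\mathcal L(\vk Q),\ \bigotimes_{k=1}^m\mathcal L(\vk Q_{\I_k})\Bigr),
\qquad
\Delta_\star(u):=\inf_{\mu\text{ product law}}\dtv\bigl(\mathcal L(\vk Q),\mu\bigr).
\]
Clearly $\Delta_\star\leqslant\Delta$, and neither quantity changes if the workloads are rescaled.

The \emph{feeder} $f(i)$ of a node $i$ in a downstream class is its nearest ancestor outside that class. Let $\T$ be the set of nodes $i$ such that $i-1,i,i+1$ lie in one downstream class and do not all have the same feeder. For $i\in\T$ define
\[
a_{i,i-1}:=c_i-c_{i+1},\qquad a_{i,i}:=c_{i+1}-c_{i-1},\qquad a_{i,i+1}:=c_{i-1}-c_i,\qquad
\gamma_i:=\sum_{j=i-1}^{i+1}a_{i,j}\,c_{f(j)} .
\]
The $a_{i,j}$ are the weights of a second difference, so that $\sum_ja_{i,j}=\sum_ja_{i,j}c_j=0$. Our general-position condition has two parts:
\begin{itemize}
\item[\bf F1:] If $i-1$ and $i$ lie in one downstream class and $f(i-1)\ne f(i)$, then neither $c_i/c_{i-1}$ nor $c_{f(i)}/c_{f(i-1)}$ tends to $1$.
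\item[\bf F2:] For large $u$, $\gamma_i\neq0$ for all $i\in\T$.
\end{itemize}
Both are void if each downstream class has a single feeder. Assumption {\bf F1} holds whenever all $\rho_i<1$. The equality $\gamma_i=0$ means that the three points $(c_j,c_{f(j)})$ are collinear, which is possible only if $f(i)$ lies strictly between $f(i-1)$ and $f(i+1)$.

Finally, for $\vk x\in[0,1]^n$ let $\eta_1,\ldots,\eta_n$ be independent Bernoulli variables with $\PP(\eta_i=1)=x_i$, and define the polynomials
\[
\Theta(\vk x):=\PP\bigl(\eta_i=\eta_{i+1}=1\text{ for some }i\in\T\bigr),\qquad
\Theta^\circ(\vk x):=1-\prod_{i=q_2}^n(1-x_i).
\]

\begin{example}\label{six}
The network of \cite[Example 2.2]{DKM} has $p_{12}=p_{15}=\frac12$, $p_{23}=p_{24}=p_{26}=\frac13$ and $\vk r=(10u^2,4u^2,u^2,2u,4u,u)$. Hence
\[
\vk c=(10u^2,\,8u^2,\,6u^2,\,12u,\,8u,\,6u),
\]
and {\bf N2} holds for $u>2$. The downstream class is $\{4,5,6\}$, with $f(4)=f(6)=2$ and $f(5)=1$. Thus $\T=\{5\}$, and {\bf F1} and {\bf F2} hold. From $\rho_5=\frac23$ and $\rho_6=\frac34$ we get $\Theta(\vk\rho)=\frac12$ and $\Theta^\circ(\vk\rho)=\frac{11}{12}$. \hfill$\Diamond$
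\end{example}

\section{Main results}\label{sec:main}

Assumptions {\bf P}, {\bf N1}, {\bf N2} and {\bf R} are in force from now on.

\begin{theo}\label{light}
In light traffic, under {\bf L}, {\bf F1} and {\bf F2},
\[
\lim_{u\to\infty}\Delta_\star(u)=\lim_{u\to\infty}\Delta(u)=\Theta(\vk\rho).
\]
\end{theo}

\begin{theo}\label{heavy}
In heavy traffic, under {\bf H}, {\bf F1} and {\bf F2},
\[
\lim_{u\to\infty}\Delta_\star(u)=\lim_{u\to\infty}\Delta(u)=
\begin{cases}
\Theta(\vk\rho)&\text{if the input is non-singular},\\
\Theta^\circ(\vk\rho)&\text{if the input is singular}.
\end{cases}
\]
For singular input, {\bf F2} can be omitted.
\end{theo}

The next criterion does not require {\bf F2}.

\begin{cor}\label{crit}
Assume {\bf F1}, and either light traffic with {\bf L} or heavy traffic with {\bf H}.
\begin{itemize}
\item[(i)] In light traffic, and in heavy traffic with non-singular input, $\Delta(u)\to0$ if and only if every downstream class with at least three nodes has a single feeder.
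\item[(ii)] In heavy traffic with singular input, $\Delta(u)\to0$ if and only if every downstream class consists of one node.
\end{itemize}
In either case, if the condition fails then $\liminf\Delta_\star(u)>0$.
\end{cor}

One of the lower bounds holds before any limit is taken, and needs none of {\bf L}, {\bf H} and {\bf F1}. With $1/\infty:=0$, put
\[
\pi_i:=\frac{1/c_{i-1}+1/\dr}{1/c_i+1/\dr},\qquad i=1,\ldots,n .
\]
If $\dr=\infty$, then $\pi_1=0$ and $\pi_i=c_i/c_{i-1}$. In the settings of both theorems, $\vk\pi\to\vk\rho$.

\begin{prop}\label{finite}
For every $u$ such that $\gamma_i\ne0$ for all $i\in\T$, we have $\Delta_\star(u)\geqslant(1-\pi_1)\,\Theta(\vk\pi)$.
\end{prop}

\begin{remark}
The limit laws in \cite[Theorems 3.1 and 3.2]{DKM} are product laws. Their total variation distance to the rescaled workload is therefore at least $\Delta_\star(u)$. When this quantity has a positive limit, no other scaling and no correction of the class marginals can remove the error. \hfill$\Diamond$
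\end{remark}

\begin{remark}
We do not identify the limit in general when {\bf F1} fails. If {\bf F1} holds, {\bf F2} fails and the input is non-singular, the proofs give $0<\liminf\Delta_\star\leqslant\limsup\Delta\leqslant\Theta(\vk\rho)$. \hfill$\Diamond$
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Examples of the input process}
Brownian motion and finite sums of independent centered spectrally positive stable processes satisfy both {\bf L} and {\bf H}. Centered Gamma processes satisfy {\bf H}; see \cite[\S4.1]{DKM}. All these inputs have densities, so the relevant limit is $\Theta(\vk\rho)$.

A centered compound Poisson process whose job sizes have finite variance satisfies {\bf H} with $\alpha=2$. It is singular exactly when all convolution powers of the job size distribution are singular. Every discrete job size distribution, lattice or not, thus leads to $\Theta^\circ(\vk\rho)$.

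\subsection{Examples of the network structure}
We use the following fact, proved in Section \ref{sec:proof}: for $i\in\T$,
\begin{equation}\label{Di}
D_i:=\sum_{j=i-1}^{i+1}a_{i,j}M_j\geqslant0,\qquad \PP(D_i=0)=\pi_i\,\pi_{i+1}.
\end{equation}

\medskip
{\it The six-node network ---} Consider Example \ref{six} with an input satisfying {\bf L}. By \eqref{Qrep},
\[
D_5=2uM_4-6uM_5+4uM_6=12u\,(Q_2+Q_4-Q_5+2Q_6),
\]
so \eqref{half} follows from \eqref{Di}. Moreover, $\Delta_\star(u)\geqslant\frac12$ for every $u>2$, and $\Delta(u)\to\frac12$.

The discrepancy is not confined to a hyperplane. The open half-space $\{Q_5>Q_2+Q_4+2Q_6\}$ has stationary probability zero, but the product of the class marginals gives it mass at least $\frac14$. Indeed, passing to that product replaces $Q_2$ by an independent copy $Q_2'$. By the representation in Section \ref{sec:proof}, $Q_2$ has no atoms and is independent of $D_5$. Hence $\PP(D_5=0,\,Q_2'<Q_2)=\frac14$.

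\medskip
{\it Maximal distance ---} Take Brownian input, $p_{12}=p_{13}=p_{24}=p_{25}=\frac12$, and
\[
\vk c=\bigl(2u^2,\;u^2,\;u,\;u-\tfrac12,\;u-1\bigr),\qquad u>1.
\]
By \cite[Theorem 3.1]{DKM}, the classes $\{1,2\}$ and $\{3,4,5\}$ are independent in the weak limit. Here $\T=\{4\}$ and $\gamma_4\neq0$, so \eqref{Di} and Proposition \ref{finite} give
\[
\PP\bigl(Q_2=Q_3-4Q_4+2Q_5\bigr)=1-\frac1u,\qquad \Delta_\star(u)\geqslant1-\frac1u .
\]

\medskip
{\it Tandem ---} In a tandem, and in the two-layer network of \cite[\S4.2]{DKM}, every downstream class has a single feeder. For these networks the decoupling of \cite{DKM} therefore does hold in total variation, except possibly for singular input in heavy traffic.

The exception occurs already with three nodes. Let $\vk r=(u^{-1},u^{-2},\theta u^{-2})$ with $\theta\in(0,1)$, and let the input be centered compound Poisson with unit arrival rate. For exponential job sizes $\Delta(u)\to0$, whereas for jobs of size one $\Delta(u)\to\theta$. The dependence is arithmetic: with probability $\pi_3\to\theta$,
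\[
Q_1+Q_2+\frac{1+r_2}{r_2-r_3}\,Q_3\in\mathbb Z .
\]
In the notation of the next section, this quantity equals $G(r_2)+H(r_2)$ on the event $E_3$, and every face $(t,x)$ has $t+x\in\mathbb Z$.

\section{Proof of the main results}\label{sec:proof}

By \cite[Corollary 12]{GM}, applied to $-J$, the concave majorant of $J(\cdot)$ on $[0,\infty)$ is piecewise linear, and the lengths $t$ and heights $x$ of its faces can be taken to form a Poisson process $\Xi$ on $(0,\infty)^2$ with mean measure
\[
\nu(\td t,\td x)=t^{-1}\,\td t\;\PP(J(t)\in\td x).
\]
Let $G(c)$ and $H(c)$ be the total length and total height of the faces with slope $x/t>c$. Replacing $J(\cdot)$ by its majorant does not change $M(c)$, so
\begin{equation}\label{faces}
M(c)=\sum_{(t,x)\in\Xi}(x-ct)^+=H(c)-c\,G(c),\qquad c\,G(c)\leqslant H(c)\leqslant 2M(c/2).
\end{equation}
The last inequality holds because $x\leqslant2(x-ct/2)$ when $x>ct$.

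The \emph{band} $B(a,b)$ is the set $\{(t,x):at<x<bt\}$. We call a random vector $\vk\xi$ \emph{absolutely continuous on an event} $E$ if $\PP(\vk\xi\in N,\,E)=0$ for every Lebesgue-null set $N$.

\begin{lem}\label{lem:faces}
Let $0<a<b\leqslant\infty$.
\begin{itemize}
\item[(i)] Almost surely no face has slope $a$, and $\displaystyle\nu(B(a,b))=\log\frac{1/a+1/\dr}{1/b+1/\dr}$.
\item[(ii)] Let $g(t,x)=t$, or $g(t,x)=x-ct$ with $c>-\dr$. The sum of $g$ over the faces in $B(a,b)$ is absolutely continuous on the event that this band contains a face.
\item[(iii)] If the input is singular, then the law of $(G(a),H(a))$ is singular in $\R^2$.
\end{itemize}
\end{lem}

Let $B_i:=B(c_i,c_{i-1})$, and let $E_i$ be the event that $B_i$ contains no face. The events $E_1,\ldots,E_n$ are independent, and $\PP(E_i)=\pi_i$ by part (i).

It is convenient to change coordinates. Put $Z_i:=M_i$ for $i\in\I_1$ and $Z_i:=M_i-M_{f(i)}$ otherwise. By \eqref{Qrep}, $Z_i$ is the sum of $Q_j/\hat p_j$ over $i$ and its ancestors in the same class. Hence $\vk Z_{\I_k}$ is an invertible linear image of $\vk Q_{\I_k}$, and $\Delta$ and $\Delta_\star$ may be computed with $\vk Z$ in place of $\vk Q$. We regard $M_i=Z_i+Z_{f(i)}+Z_{f(f(i))}+\cdots$ as a function of $\vk Z$. For $i\in\I_k$, the variable $M_{f(i)}$ then involves only the classes before $\I_k$. Let $\PT$ be the product of the laws of the $\vk Z_{\I_k}$.

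\begin{lem}\label{lem:null}
If $\PT(A)=0$, then $\Delta_\star(u)\geqslant\PP(\vk Z\in A)$.
\end{lem}

\medskip
\noindent{\it --- Proof of \eqref{Di} and Proposition \ref{finite}.}
Let $i\in\T$. A face of length $t$ and slope $v$ contributes $t\sum_ja_{i,j}(v-c_j)^+$ to $D_i$. This is a tent function of $v$, positive on $(c_{i+1},c_{i-1})$ and zero elsewhere. Thus $D_i\geqslant0$, and $\{D_i=0\}=E_i\cap E_{i+1}$ almost surely. This proves \eqref{Di}.

Put $U_i:=\sum_ja_{i,j}Z_j$, and let $C_i$ be the countable set of atoms of its law. The difference $D_i-U_i$ is a function of earlier classes, so it is independent of $U_i$ under $\PT$. Consequently the set
\[
A_i:=\{D_i=0,\ U_i\notin C_i\}
\]
is $\PT$-null.

Under $\PP$, a face in $B_1$ contributes $(c_{f(j)}-c_j)t$ to $Z_j$, and therefore $\gamma_it$ to $U_i$. The faces outside $B_1$ add an independent term. Since $\gamma_i\ne0$, Lemma \ref{lem:faces}(ii) shows that $U_i$ is absolutely continuous on $E_1^{\rm c}$. Hence $\vk Z\in A_i$ almost surely on $E_1^{\rm c}\cap E_i\cap E_{i+1}$. Lemma \ref{lem:null}, applied to $\bigcup_{i\in\T}A_i$, yields
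\[
\Delta_\star(u)\geqslant\PP\Bigl(E_1^{\rm c}\cap\bigcup_{i\in\T}(E_i\cap E_{i+1})\Bigr)=(1-\pi_1)\,\Theta(\vk\pi).
\]

\medskip
\noindent{\it --- Lower bound for singular input.}
Assume heavy traffic, {\bf F1} and singular input. Let $i-1,i\in\I_k$ with $k\geqslant2$. On $E_i$, the pair $(M_{i-1},M_i)$ is an invertible linear image of $(G(c_i),H(c_i))$. By Lemma \ref{lem:faces}(iii), there is thus a Lebesgue-null set $N_i\subset\R^2$ that contains $(M_{i-1},M_i)$ almost surely on $E_i$.

We claim that, for large $u$, the pair $(Z_{i-1},Z_i)$ is absolutely continuous on $E_1^{\rm c}\cap E_{q_k}^{\rm c}$. Put
\[
w_1:=c_{f(i-1)}-c_{i-1}>0,\qquad w_2:=c_{f(i)}-c_i>0,\qquad \ell:=w_2Z_{i-1}-w_1Z_i .
\]
The faces in $B_1$ contribute $G(c_1)(w_1,w_2)$ to the pair, and nothing to $\ell$. A face in $B_{q_k}$ contributes to $\ell$ the amount
\[
w_2(x-c_{i-1}t)-w_1(x-c_it)=(w_2-w_1)(x-c^\ast t),\qquad c^\ast:=\frac{w_2c_{i-1}-w_1c_i}{w_2-w_1},
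\]
provided that $w_1\ne w_2$. If the two feeders coincide, then $w_2-w_1=c_{i-1}-c_i>0$ and $c^\ast=c_{f(i)}>0$. If they differ, then $w_2/w_1\sim c_{f(i)}/c_{f(i-1)}$ has a limit in $[0,\infty]\setminus\{1\}$ by {\bf R} and {\bf F1}, so that $c^\ast=O(c_{i-1})\to0$. In both cases $w_1\neq w_2$ and $c^\ast>-\dr$ for large $u$.

By Lemma \ref{lem:faces}(ii), $\ell$ is absolutely continuous on $E_{q_k}^{\rm c}$. The faces outside $B_1$ determine $\ell$ and $E_{q_k}$, and conditionally on them $Z_{i-1}$ is absolutely continuous on $E_1^{\rm c}$. Since $(\ell,Z_{i-1})$ is an invertible linear image of $(Z_{i-1},Z_i)$, the claim follows.

Let $N_i'$ be a Lebesgue-null set that carries the singular part of the law of $(Z_{i-1},Z_i)$, and put
\[
A_i^\circ:=\bigl\{(M_{i-1},M_i)\in N_i,\ (Z_{i-1},Z_i)\notin N_i'\bigr\}.
\]
Under $\PT$, the first pair is a translate of the second by an independent vector, so $\PT(A_i^\circ)=0$. Under $\PP$, we have $\vk Z\in A_i^\circ$ almost surely on $E_i\cap E_1^{\rm c}\cap E_{q_k}^{\rm c}$. Now apply Lemma \ref{lem:null} to the union of the $A_i^\circ$. As $\pi_{q_k}\to\rho_{q_k}=0$ for all $k\geqslant1$, we obtain
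\begin{equation}\label{lowsing}
\liminf\Delta_\star(u)\geqslant\Theta^\circ(\vk\rho).
\end{equation}

\medskip
\noindent{\it --- Decomposition of a class.}
For the upper bounds, assume {\bf F1}, and either light traffic with {\bf L} or heavy traffic with {\bf H}. By the \emph{smooth case} we mean light traffic, or heavy traffic with non-singular input.

Fix $k\geqslant2$ and write $q:=q_k$, $c:=c_q$ and $b:=c_{q-1}$, so that $c/b\to0$. For $i\in\I_k$, split the faces at slope $b$:
\[
Z_i=Y_i+S_i,\qquad Y_i:=\sum_{(t,x)\in\Xi:\;x<bt}(x-c_it)^+,\qquad S_i:=H(b)-c_iG(b)-M_{f(i)} .
\]
The vector $\vk Y$ depends only on the bands $B_j$ with $j\in\I_k$, and $\vk S$ only on those with $j<q$. Each of $S_i$, $cG(b)$ and $M_{f(i)}$ lies in $[0,H(b)]$.

The Pollaczek--Khinchine formula $\EE e^{-sM(r)}=rs/(rs+\varphi(s))$ shows that the transform of $r^\beta M(r)$ tends to $1/(1+\mathfrak Cs^{\alpha-1})$, as $r\to\infty$ under {\bf L} and as $r\downarrow0$ under {\bf H}. By \eqref{faces}, $b^\beta H(b)$ is therefore tight, and
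\begin{equation}\label{small}
c^\beta H(b)\to0\quad\text{in probability}.
\end{equation}

For $\OO\subset\I_k$, let $\Omega_\OO$ be the event that $\OO$ is the set of those $j\in\I_k$ for which $B_j$ contains a face. In the smooth case, call $\OO$ \emph{admissible} if there is no $i\in\T\cap\I_k$ with $i\notin\OO$ and $i+1\notin\OO$. Otherwise, only $\OO=\I_k$ is admissible. Let $\Gamma_k$ be the union of the admissible $\Omega_\OO$, and put $\sigma_k:=\PP(\vk Y\in\cdot\,,\Gamma_k)$. Writing $\|\cdot\|$ for the variation norm, we shall prove that
\begin{equation}\label{eps}
\varepsilon_k:=\EE\,\bigl\|\sigma_k(\cdot-\vk S)-\sigma_k\bigr\|\to0 .
\end{equation}

By the triangle inequality, each admissible $\OO$ can be treated separately. We may assume that $q\in\OO$ and that $\rho_j<1$ for all $j\in\OO$, because otherwise $\PP(\Omega_\OO)\to0$. Cut $\I_k$ into intervals $\mathtt R_j$, $j\in\OO$, where $\mathtt R_j$ starts at $j$. We call these intervals \emph{runs}.

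Put $\bar c_i:=c_i/c$; these numbers have positive limits for $i\in\I_k$. Let $L_u$ be the space of vectors $\vk z\in\R^{\I_k}$ of the form
\[
z_i=v_j+(\bar c_j-\bar c_i)\,s_j,\qquad i\in\mathtt R_j,\quad j\in\OO .
\]
As coordinates on $L_u$ we take $(v_j,s_j)$ for each run of two or more nodes, and $v_j$ alone for each run of one node. They identify $L_u$ with a Euclidean space that does not depend on $u$. On $\Omega_\OO$ we have $\vk Y\in L_u$.

The reason for defining admissibility as we did is that $\vk S$ also lies in $L_u$. Runs of one or two nodes impose no constraint. If $i$ is an interior node of a longer run, then $i,i+1\notin\OO$, so $i\notin\T$. The feeder is therefore constant on that run, and $S_i$ is affine in $c_i$ there. The coordinates of $c^\beta\vk S$ are
\[
v_j=c^\beta S_j,\qquad s_j=c^{\beta+1}G(b)+\frac{c^\beta\,(M_{f(j)}-M_{f(j+1)})}{\bar c_j-\bar c_{j+1}} .
\]
The fraction vanishes if the feeders agree. Otherwise its denominator has a positive limit, by {\bf F1}. By \eqref{small}, all coordinates of $c^\beta\vk S$ tend to zero in probability.

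Let $\tau_u$ be the law of the coordinates of $c^\beta\vk Y$ restricted to the event $\Omega_\OO$, a measure of mass $\PP(\Omega_\OO)$. We have reduced \eqref{eps} to the following statement:
\begin{equation}\label{shift}
\|\tau_u(\cdot-\vk z_u)-\tau_u\|\to0\quad\text{for all deterministic }\vk z_u\to\vk0 .
\end{equation}

\medskip
\noindent{\it --- Insensitivity to small shifts.}
Rescale the faces by $(t,x)\mapsto(c^{\alpha\beta}t,c^\beta x)$. As $\alpha\beta=\beta+1$, this divides slopes by $c$. The new mean measure is
\[
\nu_u(\td t,\td x)=t^{-1}\td t\;\PP(J_u(t)\in\td x),\qquad J_u(t):=c^\beta J(c^{-\alpha\beta}t).
\]
The Laplace exponent of $J_u$ tends to $\mathfrak Cs^\alpha$. The constant $\dr$ is replaced by $\dr/c$, which is infinite or tends to infinity.

\begin{lem}\label{lem:local}
Let $a_u\to a_\infty$ and $b_u\to b_\infty$, where $0<a_\infty<b_\infty<\infty$. Draw $(t_u,x_u)$ from the normalized restriction of $\nu_u$ to $B(a_u,b_u)$, and put $y_u:=x_u-a_ut_u$. There is a random pair $(t_\infty,y_\infty)$ with a density, and there are couplings under which $\PP(y_u\ne y_\infty)\to0$ and $t_u\to t_\infty$ in probability. In the smooth case they can be chosen so that also $\PP(t_u\ne t_\infty)\to0$.
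\end{lem}

Fix $K>1$. In the rescaled plane, let $B_q':=B(1,K)$ and $B_j':=B(\bar c_j,\bar c_{j-1})$ for $j\in\OO\setminus\{q\}$. For large $u$, $B_q'$ is part of the rescaled band $B_q$, and the probability that it is empty tends to $1/K$. If it is not empty and $\Omega_\OO$ occurs, then every $B_j'$ contains a face.

Condition on the numbers of faces in the $B_j'$ and on all faces outside them. The faces in each $B_j'$ can then be listed as an i.i.d.\ sample, and we condition further on all but the first of each sample. The coordinate vector of $c^\beta\vk Y$ is now a constant plus the contribution $\vk V_u$ of independent single faces, one from each $B_j'$. The law of $\vk V_u$ does not depend on the conditioning. Hence
\begin{equation}\label{K}
\limsup\|\tau_u(\cdot-\vk z_u)-\tau_u\|\leqslant\frac2K+2\limsup\dtv(\vk V_u+\vk z_u,\vk V_u).
\end{equation}

We show that $\vk V_u$ converges in total variation to a law with a density. Let $(t,x)$ be the face from $B_j'$, and put $y:=x-\bar c_jt$. This face contributes nothing to the runs before $\mathtt R_j$. To a run $\mathtt R_l$ with $l\geqslant j$ it contributes
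\[
(v_l,s_l)=\bigl(y+(\bar c_j-\bar c_l)t,\ t\bigr),
\]
where the second entry is omitted for a run of one node. Write $\vk\xi_u$ for its contribution to $\mathtt R_j$, and $\vk\zeta_u$ for its contribution to the later runs. Then $\vk\xi_u$ is $y$ or $(y,t)$, and the latter occurs only in the smooth case. Lemma \ref{lem:local} provides a coupling with $\PP(\vk\xi_u\ne\vk\xi_\infty)\to0$ and $\vk\zeta_u\to\vk\zeta_\infty$ in probability, where $\vk\xi_\infty$ has a density.

Now use backward induction over the runs, the last run being covered by this coupling. Let $\vk X_u$ be the contribution of the later faces to the later runs. It is independent of $(\vk\xi_u,\vk\zeta_u)$. Suppose that it converges in total variation to a vector $\vk X_\infty$ with density $h$, which we take independent of the coupling. Then the distance between $(\vk\xi_u,\vk\zeta_u+\vk X_u)$ and $(\vk\xi_\infty,\vk\zeta_\infty+\vk X_\infty)$ is at most
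\[
\dtv(\vk X_u,\vk X_\infty)+\PP(\vk\xi_u\ne\vk\xi_\infty)+\EE\,\|h(\cdot-\vk\zeta_u)-h(\cdot-\vk\zeta_\infty)\|_{L^1}.
\]
This tends to zero because translation is continuous in $L^1$. The limit again has a density, which completes the induction.

Using continuity of translation once more, we see that the last term in \eqref{K} vanishes. Letting $K\to\infty$ proves \eqref{shift}, and hence \eqref{eps}.

\medskip
\noindent{\it --- Combining the bounds.}
Let $\Gamma_1$ be the sure event, $\sigma_1:=\mathcal L(\vk Z_{\I_1})$, and $\varepsilon:=\varepsilon_2+\ldots+\varepsilon_m$. The faces in the bands $B_j$ with $j<q_k$ determine $\vk Z_{\I_l}$ and $\Gamma_l$ for all $l<k$. Given these faces, the probability of $\{\vk Z_{\I_k}\in\cdot\,\}\cap\Gamma_k$ is $\sigma_k(\cdot-\vk S)$. Replacing this measure by $\sigma_k$ for $k=m,\ldots,2$ in turn, we obtain
\[
\Bigl\|\PP\Bigl(\vk Z\in\cdot\,,\ \bigcap_k\Gamma_k\Bigr)-\bigotimes_k\sigma_k\Bigr\|\leqslant\varepsilon,
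\qquad
\Bigl\|\bigotimes_k\PP(\vk Z_{\I_k}\in\cdot\,,\Gamma_k)-\bigotimes_k\sigma_k\Bigr\|\leqslant\varepsilon .
\]
The measure $\bigotimes_k\PP(\vk Z_{\I_k}\in\cdot\,,\Gamma_k)$ is dominated by $\PT$. So, for every Borel set $A$,
\[
\PP(\vk Z\in A)-\PT(A)\leqslant1-\PP\Bigl(\bigcap_k\Gamma_k\Bigr)+2\varepsilon .
\]
By the definition of admissibility, $1-\PP(\bigcap_k\Gamma_k)$ equals $\Theta(\vk\pi)$ in the smooth case and $\Theta^\circ(\vk\pi)$ otherwise. Thus $\limsup\Delta$ is at most $\Theta(\vk\rho)$ or $\Theta^\circ(\vk\rho)$, respectively. Together with Proposition \ref{finite} and \eqref{lowsing}, this proves Theorems \ref{light} and \ref{heavy}. Assumption {\bf F2} was needed only to apply Proposition \ref{finite}. \hfill$\Box$

\medskip
\noindent{\it --- Proof of Corollary \ref{crit}.}
Part (ii) follows from Theorem \ref{heavy}. The condition in (i) says that $\T=\varnothing$, and then $\Delta(u)\to0$ by the upper bound.

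Suppose instead that $i\in\T$. If $\gamma_i\ne0$ for all $u$, the $\PT$-null set $A_i$ gives $\liminf\Delta_\star\geqslant\rho_i\rho_{i+1}>0$. Otherwise $f(i)$ lies strictly between $f(i-1)$ and $f(i+1)$. Choose $j\in\{i-1,i+1\}$ with $f(j)>f(i)$. By {\bf F1} there is an $l$ with $f(i)<l\leqslant f(j)$ and $\rho_l<1$. A face in $B_l$ contributes $-a_{i,j}(x-c_{f(j)}t)$ to $U_i$, so $U_i$ is absolutely continuous on $E_l^{\rm c}$. The same set $A_i$ now gives $\liminf\Delta_\star\geqslant(1-\rho_l)\rho_i\rho_{i+1}>0$. \hfill$\Box$

\appendix
\section{}\label{app}

We use the resolvent formula for spectrally one-sided processes \cite[Corollary 8.9]{Kyp}. Let $c>-\dr$ and $\lambda>0$, and let $\Phi_c$ be the right inverse of $\psi_c(s):=cs+\varphi(s)$. Then
\begin{equation}\label{res}
\int_0^\infty e^{-\lambda t}\,\PP(J(t)-ct\in\td y)\,\td t=\Bigl(\Phi_c'(\lambda)\,e^{\Phi_c(\lambda)y}-W_{c,\lambda}(y)\Bigr)\td y .
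\end{equation}
The scale function $W_{c,\lambda}$ vanishes on $(-\infty,0)$, is continuous and non-decreasing on $(0,\infty)$, and has Laplace transform $1/(\psi_c(s)-\lambda)$ for $s>\Phi_c(\lambda)$.

\subsection{Proof of Lemma \ref{lem:faces}}
By \eqref{res}, the image of $\nu$ under $(t,x)\mapsto x-ct$ is absolutely continuous for $c>-\dr$. In particular, no face has slope $a$. The image under $(t,x)\mapsto t$ is clearly absolutely continuous too.

(i) For Brownian motion the formula goes back to \cite{Gro}. In general, integrating \eqref{res} over $y<0$ gives $\Phi_c'(\lambda)/\Phi_c(\lambda)$. Since $t^{-1}=\int_0^\infty e^{-\lambda t}\td\lambda$, we find for $b<\infty$ that
\[
\nu(B(a,b))=\int_0^\infty\Bigl(\frac{\Phi_b'(\lambda)}{\Phi_b(\lambda)}-\frac{\Phi_a'(\lambda)}{\Phi_a(\lambda)}\Bigr)\td\lambda=\Bigl[\log\frac{\Phi_b(\lambda)}{\Phi_a(\lambda)}\Bigr]_{\lambda=0}^{\infty}.
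\]
As $\lambda\downarrow0$ the ratio tends to $a/b$, because $\psi_c'(0)=c$. As $\lambda\to\infty$ it tends to $(a+\dr)/(b+\dr)$ if $\dr<\infty$. If $\dr=\infty$, convexity gives $\psi_a((1+\delta)s)\geqslant(1+\delta)\psi_a(s)\geqslant\psi_b(s)$ for each $\delta>0$ and large $s$. Then eventually $\Phi_b\leqslant\Phi_a\leqslant(1+\delta)\Phi_b$, and the ratio tends to $1$. The case $b=\infty$ follows by monotone convergence.

(ii) The sum converges absolutely by \eqref{faces}. Take $B\subset B(a,b)$ with $0<\nu(B)<\infty$. Given that $B$ contains a specified positive number of faces, the sum has an independent absolutely continuous summand, and so is absolutely continuous. Now let $B$ increase to $B(a,b)$.

(iii) Consider a Poisson process on $(0,\infty)\times\R$ with mean measure $e^{-t}t^{-1}\td t\,\PP(J(t)\in\td x)$. By \cite[Proposition 4]{GM}, the sum of its points has the law of $(\mathbf e,J(\mathbf e))$, where $\mathbf e$ is an independent standard exponential time. This law is singular, since all its conditional laws given $\mathbf e$ are singular.

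The points with $x>at$ contribute an independent summand. If this summand had a non-zero absolutely continuous component, so would the whole sum. It is therefore singular. By Campbell's formula its Laplace transform at $(s_1,s_2)$ is
\[
\EE e^{-(1+s_1)G(a)-s_2H(a)}\big/\,\EE e^{-G(a)} .
\]
Its law is thus equivalent to that of $(G(a),H(a))$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:null}}
Let $\mu=\bigotimes_k\mu_k$ be a product law. By the Lebesgue decomposition there are sets $F_k$ with $\PP(\vk Z_{\I_k}\in F_k)=1$ on which $\mu_k$ is absolutely continuous with respect to $\mathcal L(\vk Z_{\I_k})$. On $F:=F_1\times\cdots\times F_m$ we then have $\mu\ll\PT$. Hence $\mu(A\cap F)=0$, while $\PP(\vk Z\in A\cap F)=\PP(\vk Z\in A)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:local}}
Let $J_\infty$ be the stable process with Laplace exponent $\mathfrak Cs^\alpha$. For $u\leqslant\infty$ put
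\[
X_u(t):=J_u(t)-a_ut,\qquad \mu_u(\td t,\td y):=t^{-1}\td t\;\PP(X_u(t)\in\td y),\qquad \Lambda_u:=\{0<y<(b_u-a_u)t\}.
\]
The law of $(t_u,y_u)$ is the normalized restriction of $\mu_u$ to $\Lambda_u$. We take this as the definition for $u=\infty$, where it gives a law with a density. By Lemma \ref{lem:faces}(i),
\begin{equation}\label{mass}
\mu_u(\Lambda_u)\to\log(b_\infty/a_\infty)=\mu_\infty(\Lambda_\infty).
\end{equation}

Consider \eqref{res} for $X_u$, with $\lambda$ fixed. The Laplace exponents converge pointwise, and hence so do their inverses. The inverses are concave with a differentiable limit, so their derivatives converge as well. The scale functions converge on $(0,\infty)$ by the extended continuity theorem for Laplace transforms \cite[\S XIII.1]{Fel}, applied to the measures of which they are the distribution functions. The densities in \eqref{res} therefore converge almost everywhere. They all have integral $1/\lambda$, so Scheff\'e's lemma gives
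\begin{equation}\label{avg}
\Bigl\|\int_0^\infty g(t)\,\bigl[\PP(X_u(t)\in\cdot)-\PP(X_\infty(t)\in\cdot)\bigr]\td t\Bigr\|\to0
\end{equation}
for $g(t)=e^{-\lambda t}$. The norm is at most $2\|g\|_{L^1}$, and the exponentials span a dense subspace of $L^1(0,\infty)$. Thus \eqref{avg} holds for every integrable $g$, in particular for $g(t)=t^{-1}\mathbb I_{[t_1,t_2)}(t)$ with $t_1>0$.

Given $\delta>0$, choose finitely many disjoint rectangles $[t_1,t_2)\times[y_1,y_2)$ with $t_2-t_1<\delta$, whose closures lie in $\Lambda_\infty$ and which cover all but a fraction $\delta$ of its $\mu_\infty$-mass. For large $u$ they lie in $\Lambda_u$. Record the rectangle containing $(t_u,y_u)$ together with the value $y_u$, and record a dummy symbol if there is no such rectangle. By \eqref{mass} and \eqref{avg}, this record converges in total variation. A maximal coupling of the records extends to a coupling of the points with
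\[
\limsup\PP\bigl(y_u\ne y_\infty\ \text{ or }\ |t_u-t_\infty|\geqslant\delta\bigr)\leqslant\delta .
\]
Letting $\delta$ decrease slowly to zero proves the first assertion.

In the smooth case it suffices to show that
\begin{equation}\label{llt}
s^{-1/\alpha}J(s)\to J_\infty(1)\quad\text{in total variation},
\end{equation}
as $s\downarrow0$ in light traffic and as $s\to\infty$ in heavy traffic. Indeed, $X_u(t)\to X_\infty(t)$ then holds in total variation for each $t>0$. By dominated convergence, $\mu_u\to\mu_\infty$ in norm on each rectangle, and $t_u$ can be included in the record.

Weak convergence in \eqref{llt} follows from the convergence of the Laplace transforms on $(0,\infty)$: convergence of moment generating functions on an open interval, to that of a probability law, implies weak convergence \cite{MRS}.

In light traffic, write $|\EE e^{\mathrm i\xi J(1)}|=e^{-\chi(\xi)}$. Weak convergence gives $s\,\chi(s^{-1/\alpha})\to\kappa$ for some $\kappa>0$, so $\chi(\xi)\geqslant\kappa|\xi|^\alpha/2$ for large $|\xi|$. For small $s$, the characteristic function of $s^{-1/\alpha}J(s)$ is then bounded in modulus by $e^{-\kappa|\xi|^\alpha/2}$ on $|\xi|\geqslant1$. Fourier inversion, dominated convergence and Scheff\'e's lemma give \eqref{llt}.

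In heavy traffic, choose $s_0$ such that $J(s_0)$ has a non-zero absolutely continuous component. The $L^1$ local limit theorem \cite[\S4.4]{IL} states that if normalized sums of i.i.d.\ variables converge weakly to a non-degenerate stable law, and some partial sum has such a component, then they converge in total variation. This gives \eqref{llt} along the multiples of $s_0$. For general $s$, the variable differs from the one at $s_0\lfloor s/s_0\rfloor$ by a factor tending to one and an independent summand tending to zero in probability. Dilations and translations are continuous in $L^1$, so \eqref{llt} follows. \hfill$\Box$

\end{document}
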